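# Selection of the value function by finite difference schemes for stationary Mean Field Games with small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary Mean Field Games with quadratic Hamiltonian and increasing local coupling, and we let the mesh step $h$ and the viscosity $\nu$ vanish together. If the limiting density has disconnected support, the first order system admits a continuum of value functions. We show that the standard upwind scheme does not, in general, select the one given by vanishing viscosity. For couplings depending on one space variable, we compute the selected function for every limit of $h/\nu$ in $[0,\infty]$. In particular, the limits $h\to0$ and $\nu\to0$ do not commute. For bounded couplings in dimension two, we prove that the limiting error is $O(h/\nu)$, and we obtain its leading coefficient as an anisotropic integral along geodesics. Finally, we construct a monotone variational scheme that converges uniformly with respect to $\nu$. Within a natural class of schemes, it is the only one that makes the correct selection when $h/\nu$ is fixed.

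## 1 Introduction

Mean Field Games (MFG), introduced by Lasry and Lions [17] and by Huang, Caines and Malhamé [14], describe equilibria of games with many small players. For a quadratic Hamiltonian and a local coupling $f$, the stationary system on the torus $\mathbb T^2$ reads

$$
-\nu\Delta u+\tfrac12|\nabla u|^2-\lambda=f(x,m),\qquad -\nu\Delta m-\operatorname{div}(m\nabla u)=0,\qquad m\ge0,\quad \int m=1,\quad \int u=0. \tag{1.1}
$$

Suppose that $f$ is strictly increasing in $m$. For $\nu>0$ the classical solution $(u^\nu,m^\nu,\lambda^\nu)$ is unique. For $\nu=0$ the density and the ergodic constant are still unique, but the value function is not. The population occupies some regions $S_1,\dots,S_N$, which we call *islands*. The function $u$ is constant on each island, and the first order system does not determine these constants. Vanishing viscosity makes them all equal, because $m^\nu$ is proportional to $e^{-u^\nu/\nu}$. This identity is classical and underlies the numerical method in [12].

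The reference discretization of (1.1) is the upwind scheme of Achdou and Capuzzo-Dolcetta [1]. Its convergence for fixed $\nu>0$ is studied in [2,4], and its robustness for small $\nu$ is illustrated in [3]. Briceño-Arias, Kalise and Silva [7] identify it with the optimality system of a convex problem. They solve that problem by proximal methods which remain efficient when $\nu$ is much smaller than $h$, or is zero, and they leave open the limit $h\to0$ for $\nu=0$ (see [7, Remark 2.1]). Their algorithms make it natural to ask: *which value function does the scheme compute when both $h$ and $\nu$ are small?*

The aim of this work is to show that the answer depends on the mesh Péclet number $h/\nu$. In all the cases considered below, the density and the ergodic constant converge to the correct limits. The value function need not. For couplings that depend on $x_1$ only and are even, Theorem 3.1 gives its limit for every value of $\lim h/\nu$. When $\nu\ll h$, the optimal feedback switches direction at the midpoint of each gap between islands, whatever the running cost in the gap. The result is an error of order one in $u$, even on the support of the density. For bounded couplings without symmetry, Theorem 4.1 shows that the limiting error is at most $C\lim h/\nu$, and Theorem 4.2 computes its first order term, which depends on the orientation of the grid. We then give a remedy. A numerical Hamiltonian built from the dilogarithm yields a scheme that converges uniformly for $0<\nu\le1$ (Theorem 5.1), so that it is asymptotic preserving in the sense of [16]. This choice is forced (Theorem 5.2).

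The closest earlier result that we know is due to Soga [21]. For a single Hamilton–Jacobi equation in one space dimension, he showed that the Lax–Friedrichs scheme obeys a selection criterion different from that of vanishing viscosity. For scalar equations, see also [6] on vanishing viscosity and [18] on limits that depend on the ratio of discount to viscosity. In those works the selection involves finitely many hyperbolic orbits or wells. Here it is decided by exponentially small exchanges of mass between islands. For first order MFG, selection by vanishing discount is studied in [11,22]. We are not aware of results on selection by a numerical scheme in this setting.

Several tools are borrowed. The metric of Section 2 is Agmon's [5]. The balance of barriers in Section 4 follows the ideas of Freidlin and Wentzell [9] (see also [10]); the difficulty is that our drift is an unknown of the problem and is discontinuous in the limit. The Fokker–Planck equation of our new scheme has the Scharfetter–Gummel flux [19], whose stationary states and vanishing diffusion limit are studied, for aggregation-diffusion equations, in [20,13]. What we add is the convex numerical Hamiltonian of which this flux is the adjoint, and the analysis of the coupled system.

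The article is organized as follows. In Section 2 we introduce a class of schemes and prove compactness of their solutions. Sections 3 and 4 treat the upwind scheme, first for layered couplings and then in dimension two. Section 5 is devoted to the new scheme and Section 6 to examples. A gradient estimate is proved in the Appendix.

## 2 Discrete MFG and their first order limits

### 2.1 The first order system

We assume throughout:

**(H1)** $f:\mathbb T^2\times[0,\infty)\to\mathbb R$ is locally Hölder continuous and strictly increasing in $m$, $f(\cdot,0)\in C^2$, and $\min f(\cdot,M_0)>\max f(\cdot,1)$ for some $M_0$.

For $\lambda\ge-\max f(\cdot,1)$, the equation $f(x,m)+\lambda=(f(x,0)+\lambda)^+$ defines a continuous function $m(x)\in[0,M_0)$. Its integral is continuous in $\lambda$, is at least $1$ at the left endpoint, and decreases strictly until it vanishes. Let $\bar\lambda$ be the value for which the integral is $1$, and let $\bar m$ be the corresponding function. Set

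$$
W:=f(\cdot,\bar m)+\bar\lambda=(f(\cdot,0)+\bar\lambda)^+,\qquad \omega:=\sqrt{2W},\qquad S:=\{W=0\}.
$$

Note that $W\bar m=0$. We also assume:

**(H2)** $-\bar\lambda$ is a regular value of $f(\cdot,0)$.

Then $S$ has finitely many components $S_1,\dots,S_N$. They have $C^2$ boundaries, and $\bar m>0$ in their interiors.

**Remark 2.1.** Let $V\in C^2(\mathbb T^2)$ take negative values and have $0$ as a regular value. Then $f=V+m\int V^-$ satisfies (H1)–(H2), with $\bar\lambda=0$ and $W=V^+$. Modifying $f$ for large $m$, we can also make it bounded.

Let $\rho(x,y)$ be the infimum of $\int_\gamma\omega\,ds$ over curves joining $x$ to $y$. Put $\rho_k:=\rho(\cdot,S_k)$ and $D_{jk}:=\rho(S_j,S_k)$. Collapsing each island to a point turns $(\mathbb T^2,\rho)$ into a compact length space, in which minimizing curves exist. We call *subsolution* a Lipschitz function $v$ with $|\nabla v|\le\omega$ a.e., or equivalently with $|v(x)-v(y)|\le\rho(x,y)$ for all $x,y$. We use two standard facts (see [8]): $|\nabla\rho_k|=\omega$ a.e., and $\rho_k$ is locally semiconcave outside $S$.

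Every subsolution $v$ is a uniform limit of smooth subsolutions. Indeed, compose $v$ with a $1$-Lipschitz function close to the identity and constant near each of the values $v(S_k)$. The result is locally constant near $S$. It remains to multiply it by a number slightly less than $1$ and to mollify.

Finally, set

$$
u^0:=\min_k\rho_k-\int\min_k\rho_k .
$$

This is the limit of $u^\nu$ as $\nu\downarrow0$, a fact that we recover in Theorem 5.1.

### 2.2 Finite difference schemes

Consider the uniform grid of step $h=1/N_h$ on $\mathbb T^2$. We identify grid functions with their piecewise constant extensions. We write $y\sim x$ for the four neighbours of a node $x$, and set

$$
p_{xy}:=\frac{u_x-u_y}{h},\qquad \langle a,b\rangle:=h^2\sum_xa_xb_x,\qquad \kappa:=\frac\nu h>0 .
$$

A convex function $G\in C^1(\mathbb R)$ is *admissible* if

$$
G(0)=0,\qquad G'>0,\qquad G'(0)=\kappa,\qquad G'(p)-G'(-p)=p. \tag{2.1}
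$$

The associated scheme is

$$
\begin{gathered}
H[u]_x:=\sum_{y\sim x}G(p_{xy})=f(x,m_x)+\lambda,\qquad
\sum_{y\sim x}\big(m_xG'(p_{xy})-m_yG'(p_{yx})\big)=0,\\
m\ge0,\qquad\langle m,1\rangle=1,\qquad\langle u,1\rangle=0 .
\end{gathered}\tag{2.2}
$$

The two examples of interest are

$$
G_{\rm up}(p):=\kappa p+\tfrac12(p^+)^2,\qquad
G_{\rm fit}(p):=\int_0^p\frac{t\,dt}{1-e^{-t/\kappa}}=-\kappa^2\,\mathrm{Li}_2\big(1-e^{p/\kappa}\big).
$$

With $G_{\rm up}$, system (2.2) is exactly the upwind scheme of [1,7] for the exponent $q=2$. With $G_{\rm fit}$ we call it the *fitted scheme*. Both functions tend to $\frac12(p^+)^2$ as $\kappa\downarrow0$.

Put $\Gamma(p):=G(p)-G(-p)$. From (2.1) and convexity,

$$
G(p)+G(-p)=\tfrac12p^2,\quad |G'(p)-\kappa|\le|p|,\quad \kappa p\le G(p)\le pG'(p),\quad \Gamma'\ge\kappa,\quad|\Gamma(p)|\le(2\kappa+|p|)|p| .
$$

The first two relations give, for smooth $\varphi$ and uniformly in $\nu\le1$,

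$$
H[\varphi]=-\nu\Delta\varphi+\tfrac12|\nabla\varphi|^2+O(h). \tag{2.3}
$$

Grouping terms by edges, we obtain for every grid function $\varphi$

$$
\langle\varphi,H[u]\rangle=h^2\sum_{\{x,y\}}\Big(\frac{\varphi_x+\varphi_y}4\,p_{xy}^2+\frac{\varphi_x-\varphi_y}2\,\Gamma(p_{xy})\Big). \tag{2.4}
$$

The second equation in (2.2) is equivalent to

$$
\sum_xm_x\sum_{y\sim x}G'(p_{xy})(\psi_y-\psi_x)=0\quad\text{for every grid function }\psi. \tag{2.5}
$$

Finally, let $P:=\max p_{xy}$. Since $G(P)\ge P^2/2$ and $G\ge-\kappa P$ on $[-P,P]$,

$$
\tfrac12P^2\le\|H[u]\|_\infty+3\kappa P. \tag{2.6}
$$

We say that a solution satisfies *detailed balance* if $m_xG'(p_{xy})=m_yG'(p_{yx})$ on every edge.

**Lemma 2.1.** *System (2.2) has a unique solution. It satisfies $m>0$ and $|\lambda|\le\|f(\cdot,m)\|_\infty$. If detailed balance holds, then $m<M_0$.*

**Proof.** Given a grid function $g$ and $\delta>0$, Perron's method gives $v$ with $\delta v+H[v]=g$ and $|\delta v|\le\|g\|_\infty$. By (2.6) we can let $\delta\downarrow0$ and obtain $(u,\lambda)$ with $H[u]=g+\lambda$ and $\langle u,1\rangle=0$. Since $G'>0$, the strong maximum principle shows that this pair is unique, and hence continuous in $g$. The Markov chain with rates $G'(p_{xy})$ is irreducible, so it has a unique invariant density, which is positive and continuous in $u$. Taking $g=f(\cdot,m)$, Brouwer's theorem yields a solution, as in [1].

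For two solutions, convexity and (2.5) give $\langle m,H[u']-H[u]\rangle\ge0$ and $\langle m',H[u]-H[u']\rangle\ge0$. Adding these and using the strict monotonicity of $f$, we get $m=m'$. Thus $(u,\lambda)=(u',\lambda')$.

The bound on $\lambda$ holds because $H[u]\ge0$ at local maxima of $u$ and $H[u]\le0$ at local minima. Under detailed balance, $m_x\ge m_y$ if and only if $u_x\le u_y$. Hence, if $m$ is maximal at $x$ and minimal at $x'$, then $f(x,m_x)\le-\lambda\le f(x',m_{x'})\le\max f(\cdot,1)$. By (H1), $m_x<M_0$. ∎

### 2.3 Compactness

The following estimate is proved in the Appendix.

**Proposition 2.1.** *If $G$ is admissible and $\|H[u]\|_\infty\le A$, then $\max|p_{xy}|\le C(A)$, where $C(A)$ does not depend on $h$, $\nu$ or $G$.*

**Proposition 2.2.** *Let $h_n,\nu_n\to0$, and let $(u_n,m_n,\lambda_n)$ solve (2.2) for admissible functions $G_n$. Suppose that $f(\cdot,m_n)$ is uniformly bounded. Then $\lambda_n\to\bar\lambda$ and $m_n\to\bar m$ in $L^1$. Along a subsequence, $u_n\to u$ uniformly and the forward difference quotients $Du_n$ converge to $\nabla u$ in $L^2$. Moreover, $u$ equals a constant $c_k$ on each $S_k$, and*

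$$
u=\min_k\,(c_k+\rho_k). \tag{2.7}
$$

**Proof.** By Lemma 2.1 and Proposition 2.1, $\lambda_n$, $W_n:=H[u_n]$ and $Du_n$ are bounded. We may assume that $\lambda_n\to\lambda'$ and that $u_n\to u$ uniformly. From (2.4), first for smooth and then for continuous $\varphi$,

$$
\langle\varphi,W_n\rangle=\tfrac12\int\varphi\,|Du_n|^2+o(1). \tag{2.8}
$$

Taking $\psi=u_n$ in (2.5) and using $G(p)\le pG'(p)$, we get $\langle m_n,W_n\rangle\le0$. Since $W\ge0$ and $W\bar m=0$, these two relations give $\langle W_n-W,m_n-\bar m\rangle\le o(1)$. The masses agree in the limit, so

$$
\langle f(\cdot,m_n)-f(\cdot,\bar m),\,m_n-\bar m\rangle\to0 .
$$

By strict monotonicity, $m_n\to\bar m$ in measure, and then in $L^1$ by Scheffé's lemma. Thus $W_n\to W+\lambda'-\bar\lambda$ boundedly and in measure. This limit is nonnegative by (2.8), so $\lambda'\ge\bar\lambda$. The inequality $\langle m_n,W_n\rangle\le0$ gives $\lambda'\le\bar\lambda$.

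By (2.8) and weak lower semicontinuity, $u$ is a subsolution. Hence it equals a constant $c_k$ on $S_k$, and $u\le U:=\min_k(c_k+\rho_k)$, with equality on $S$. Let $v$ be a smooth subsolution and let $0<\theta<1$. At a minimum point of $u_n-\theta v$ we have $H[u_n]\le H[\theta v]$. By (2.3), $u-\theta v$ has a minimum point $x$ with $f(x,0)+\bar\lambda\le\theta^2W(x)$, which forces $x\in S$. Therefore $u-\theta v\ge\min_S(U-\theta v)$. Letting $v\to U$ and $\theta\to1$ proves (2.7).

It follows that $|\nabla u|=\omega$ a.e. Then (2.8) with $\varphi=1$ gives $\|Du_n\|_{L^2}\to\|\nabla u\|_{L^2}$, so the convergence of $Du_n$ is strong. ∎

Note that $u=u^0$ if and only if all the constants $c_k$ are equal.

## 3 The upwind scheme for layered couplings

We call $f$ *layered* if it does not depend on $x_2$ and is even in $x_1$. In this section all functions are regarded as functions of $x_1$.

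By uniqueness, the solution of (2.2) is then independent of $x_2$ and even in $x_1$. The net flux across a horizontal edge is constant in $x_1$ and changes sign under reflection, so it vanishes. Hence detailed balance holds, $m<M_0$, and Proposition 2.2 applies.

A *gap* is a component $(a,b)$ of $\{W>0\}$. By (2.7), any limit $u$ has a *peak* $\xi\in[a,b]$ in each gap, with $u'=\omega$ on $(a,\xi)$ and $u'=-\omega$ on $(\xi,b)$. The peaks determine $u$. In a gap containing $0$ or $1/2$ the peak is that point, by symmetry. So it suffices to consider gaps contained in $(0,1/2)$.

**Lemma 3.1.** *In the setting of Proposition 2.2, let $f$ be layered. Suppose that $\sigma_n>0$, $h_n/\sigma_n\to0$, and that the functions*

$$
\ell_n(p):=\sigma_n^{-1}\log\frac{G_n'(p)}{G_n'(-p)}
$$

*are uniformly bounded on bounded sets and converge to $\ell$ locally uniformly in $\mathbb R\setminus\{0\}$. Then the peak of $u$ in a gap $(a,b)$ satisfies*

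$$
\int_a^\xi\ell(\omega)\,dx_1=\int_\xi^b\ell(\omega)\,dx_1. \tag{3.1}
$$

**Proof.** Detailed balance reads $\log m_n(x)-\log m_n(x+h_n)=\sigma_n\ell_n(Du_n(x))$. Fix a small $\delta>0$. Since $m_n\to\bar m$ in $L^1$, there are nodes $a_n\in(a-\delta,a)$ and $b_n\in(b,b+\delta)$ at which $m_n$ is bounded away from zero. Summing between them, we get

$$
\int_{a_n}^{b_n}\ell_n(Du_n)=O(h_n/\sigma_n)\to0 .
$$

The part of the integral outside $(a,b)$ is $O(\delta)$. Inside $(a,b)$, $Du_n\to u'\neq0$ in measure. Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain $\int_a^b\ell(u')=0$. Since $\ell$ is odd, this is (3.1). ∎

For $p>0$ define

$$
\ell^0(p):=p,\qquad\ell^\varepsilon(p):=\frac{\log(1+\varepsilon p)}{\log(1+\varepsilon)}\quad(0<\varepsilon<\infty),\qquad\ell^\infty(p):=1 .
$$

Let $\xi_\varepsilon$ be the unique solution of (3.1) for $\ell=\ell^\varepsilon$. In particular, $\xi_\infty=(a+b)/2$.

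**Theorem 3.1.** *Let $f$ be layered, $h_n,\nu_n\to0$ and $h_n/\nu_n\to\varepsilon\in[0,\infty]$. Then the upwind solutions $u_n$ converge uniformly. The limit $u_\varepsilon$ has its peak at $\xi_\varepsilon$ in each gap $(a,b)\subset(0,1/2)$, and*

$$
u_\varepsilon(b)-u_\varepsilon(a)=2\int_{\xi_0}^{\xi_\varepsilon}\omega\,dx_1 .
$$

*Thus $u_\varepsilon=u^0$ if and only if $\xi_\varepsilon=\xi_0$ in every such gap.*

**Proof.** Put $\varepsilon_n:=h_n/\nu_n$ and $\sigma_n:=\log(1+\varepsilon_n)$, so that $h_n/\sigma_n\le h_n+\nu_n$. For $G_{\rm up}$ we have $\ell_n(p)=\operatorname{sgn}(p)\,\ell^{\varepsilon_n}(|p|)$, which is bounded by $\max\{1,|p|\}$. Lemma 3.1 therefore identifies every cluster point of $(u_n)$. The formula follows by integrating $u_\varepsilon'$ and using the definition of $\xi_0$. ∎

**Corollary 3.1.** *Fix a gap $(a,b)\subset(0,1/2)$. If $\omega$ has the same distribution on $(a,\xi_0)$ and on $(\xi_0,b)$, then $\xi_\varepsilon=\xi_0$ for all $\varepsilon$. Otherwise $u_\varepsilon\ne u^0$ for all $\varepsilon\in(0,\infty)$ outside a set with no accumulation point in $[0,\infty)$.*

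**Proof.** The first assertion is clear. The function

$$
\varepsilon\mapsto\Big(\int_a^{\xi_0}-\int_{\xi_0}^b\Big)\log(1+\varepsilon\omega)\,dx_1
$$

is analytic near $[0,\infty)$, and it vanishes whenever $\xi_\varepsilon=\xi_0$. If its zeros accumulate, then the integrals of $\omega^k$ over the two intervals agree for all $k\ge1$. Since $\omega>0$ in the gap, the two distributions coincide. ∎

**Remark 3.1.** Let $\tilde u^h$ be any cluster point of the upwind solutions as $\nu\downarrow0$ with $h$ fixed. By a diagonal argument, $\tilde u^h\to u_\infty$ as $h\to0$. Taking the limits in the opposite order gives $u^0$. Between $\xi_0$ and $\xi_\infty$, the two feedbacks send the agents to different islands.

## 4 The upwind scheme in dimension two

In this section $G=G_{\rm up}$ and **$f$ is bounded**. Boundedness is used only to apply the results of Section 2.3, so a uniform bound on the discrete densities would serve equally well.

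For $\varepsilon\in[0,\infty)$, let $\mathcal U_\varepsilon$ be the set of uniform limits of solutions $u_n$ with $h_n,\nu_n\to0$ and $\varepsilon_n:=h_n/\nu_n\to\varepsilon$. We fix such a sequence, with limit $u=\min_k(c_k+\rho_k)$, and we often omit the index $n$. We write $r_{xy}:=\kappa+p_{xy}^+$ for the jump rates.

Detailed balance is no longer available. Instead, we estimate $-\nu\log m$ from above and from below at the lowest pass between two groups of islands.

### 4.1 The rate function

For $p,s\in\mathbb R$ define $\mathfrak h_0(p,s):=s^2-ps$ and

$$
\mathfrak h_\varepsilon(p,s):=\varepsilon^{-2}\big[(1+\varepsilon p^+)(e^{-\varepsilon s}-1)+(1+\varepsilon p^-)(e^{\varepsilon s}-1)\big].
$$

This function is convex in $s$, and $\mathfrak h_\varepsilon\ge\mathfrak h_0$. For $p,\xi\in\mathbb R^2$ put $\mathcal H_\varepsilon(p,\xi):=\sum_i\mathfrak h_\varepsilon(p_i,\xi_i)$ and $\|p\|_3^3:=|p_1|^3+|p_2|^3$. On bounded sets,

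$$
\mathcal H_\varepsilon(p,\xi)=|\xi-p|^2+p\cdot(\xi-p)+\frac\varepsilon2\sum_i|p_i|\xi_i^2+O\big(\varepsilon^2(|p|+|\xi|)^4\big). \tag{4.1}
$$

**Lemma 4.1.** *Along a subsequence, $\Phi_n:=-\nu_n\log m_n$ converges in $L^2$, and uniformly if $\varepsilon>0$, to a Lipschitz function $\Phi$. It satisfies $\Phi=0$ on $S$ and $\mathcal H_\varepsilon(\nabla u,\nabla\Phi)\le0$ a.e. In particular, $\Phi$ and $2\Phi-u$ are subsolutions.*

**Proof.** Let $s_{xy}:=(\Phi_n(x)-\Phi_n(y))/h$, so that $m_y/m_x=e^{\varepsilon_ns_{xy}}$. The Fokker–Planck equation gives $\kappa m_y\le4(\kappa+P)m_x$. Hence $\varepsilon_n|s_{xy}|\le C$, which is a uniform Lipschitz bound if $\varepsilon>0$. The net flux $J_{xy}:=r_{xy}m_x-r_{yx}m_y$ satisfies

$$
J_{xy}\Big(\frac1{m_x}-\frac1{m_y}\Big)=-\varepsilon_n\mathfrak h_{\varepsilon_n}(p_{xy},s_{xy}),\qquad \frac{|J_{xy}|}{m_y}\le C(1+|s_{xy}|).
$$

Let $\varphi\ge0$ be smooth. Taking $\psi=\varphi/m$ in (2.5) and summing over the edges $y=x+he_i$, we obtain

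$$
h^2\sum\varphi_x\,\mathfrak h_{\varepsilon_n}(p_{xy},s_{xy})\le C\nu\|\nabla\varphi\|_\infty\,h^2\sum(1+|s_{xy}|). \tag{4.2}
$$

With $\varphi=1$, this bounds $D\Phi_n$ in $L^2$. Also, $\Phi_n\to0$ in measure on $S$. The discrete Poincaré and Rellich theorems then give a limit $\Phi\in H^1$ that vanishes on $S$. We can pass to the limit in (4.2), by convexity in $s$ and the strong convergence of $Du_n$.

Finally, $\mathcal H_0\le\mathcal H_\varepsilon$ gives $|\nabla\Phi|^2\le\nabla u\cdot\nabla\Phi$. Thus $|\nabla\Phi|\le\omega$ and $|\nabla(2\Phi-u)|\le\omega$. ∎

An *ascent* is a minimizing curve from an island $S_l$ to a point $z$ such that $u(z)=c_l+\rho_l(z)$. By (2.7), every point is the endpoint of an ascent. Along an ascent, $u$ increases at unit $\rho$-speed. Since $2\Phi-u$ is a subsolution,

$$
\Phi\text{ is nondecreasing along ascents, and }\ \Phi(z)\le u(z)-c_l\ \text{ for an ascent from }S_l\text{ to }z. \tag{4.3}
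$$

### 4.2 Lyapunov functions

Given a smooth function $T(x,t)$, set $\Psi_n(x):=T(x,u_n(x))$, $\Psi(x):=T(x,u(x))$ and

$$
Q_n(x):=\kappa\sum_{y\sim x}r_{xy}\big(e^{\varepsilon_nd_y}-1\big),\qquad
d_y:=\frac{\Psi_n(y)-\Psi_n(x)}h=-T_t\,p_{xy}+\nabla_xT\cdot\frac{y-x}h+O(h).
$$

The Hamilton–Jacobi equation bounds $\kappa\sum_yp_{xy}$. Hence $Q_n=\kappa\sum_yd_y+O(1)$ is uniformly bounded. We say that $T$ is *strict at $x$* if $\limsup Q_n(x_n)<0$ for every sequence of nodes $x_n\to x$.

**Lemma 4.2.** *Let $O$ be open and let $a<b$. Suppose that $\Psi\ge b$ on $\partial O$ and that $T$ is strict at every point of $O':=O\cap\{a<\Psi<b\}$. Then $\Phi\ge\Psi-a$ in $O'$.*

*Suppose in addition that $\Psi$ is constant on each island. If an ascent lies in $O$, except possibly for its endpoint $z$, and $\Psi$ goes along it from a value $\le a$ to a value $\ge b$, then $\Phi(z)\ge b-a$.*

**Proof.** Fix $a<a'<b'<b$. Let $\psi:=\exp(\min\{\Psi_n,b'\}/\nu)$ in $O$, and $\psi:=e^{b'/\nu}$ outside $O$. The quantity $\kappa\sum_yr_{xy}(\psi_y-\psi_x)$ is nonpositive where $\psi_x=e^{b'/\nu}$. For large $n$, every other node has all its neighbours in $O$, so there this quantity is at most $\psi_xQ_n(x)$.

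Let $K_n$ be the set of nodes of $O$ where $a'\le\Psi_n<b'$. By compactness, $Q_n\le-\eta<0$ on $K_n$ for large $n$. Thus (2.5) gives

$$
\eta\,h^2\sum_{K_n}e^{(\Psi_n-\Phi_n)/\nu}\le Ce^{a'/\nu}.
$$

By Chebyshev's inequality, $\Phi\ge\Psi-a'$ a.e. in $O\cap\{a'<\Psi<b'\}$, and hence everywhere in this set by continuity. Let $a'\downarrow a$ and $b'\uparrow b$. The last assertion follows from (4.3), by considering the first point of the ascent where $\Psi=b$. ∎

To check strictness we need the limits of the discrete slopes. Given nodes $x_n\to x$, we pass to a subsequence and write

$$
\alpha_i:=\lim p_{x_n,x_n+he_i},\qquad\beta_i:=\lim p_{x_n,x_n-he_i}.
$$

We denote by $\partial_i^+u$ and $\partial_i^-u$ the right and left partial derivatives of $u$.

**Lemma 4.3.** *Let $\varepsilon>0$ and $x\notin S$. Then $H[u_n]_{x_n}\to W(x)$ and*

$$
\partial_i^+u(x)\le-\alpha_i\le\beta_i\le\partial_i^-u(x).
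$$

**Proof.** We first show that $\Phi(x)>0$. Take an ascent from some $S_l$ to $x$, and an interval $[a,b]\subset(c_l,u(x))$ containing none of the $c_k$. Then $W$ is bounded below by a positive constant on $\{a\le u\le b\}$. For $T=\theta t$ with $\theta>0$ small, the inequality $e^{-s}-1\le-s+s^2$ on $[-1,1]$ gives

$$
Q_n\le-\theta H[u_n]+C\theta^2\le-\theta\,(f(\cdot,0)+\lambda_n)+C\theta^2 .
$$

So $T$ is strict on $\{a\le u\le b\}$ if $\theta$ is small enough. Lemma 4.2 with $O=\mathbb T^2$ yields $\Phi(x)\ge\theta(b-a)>0$.

Hence $m_n\le e^{-c/h}$ in a ball $B(x,2r_0)$. By (H1), $H[u_n]=f(\cdot,0)+\lambda_n+O(h^2)$ in this ball. This proves the first assertion, and it shows that the second differences of $H[u_n]$ are $O(h^2)$ there.

Fix $i$ and let $Z_z:=(u_{z+he_i}+u_{z-he_i}-2u_z)/h^2$. Take the second difference of $H[u_n]$ at a node $z$ in the direction $e_i$, and expand each term around $p_{zy}$. We obtain $h\sum_yr_{zy}(Z_z-Z_y)$ plus eight nonnegative convexity remainders. Put $\alpha:=p_{z,z+he_i}$ and $\beta:=p_{z,z-he_i}$, so that $\alpha+\beta=-hZ_z$. Two of the remainders add up to

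$$
G(-\beta)-G(\alpha)+G(-\alpha)-G(\beta)+(G'(\alpha)+G'(\beta))(\alpha+\beta).
$$

Suppose that $\alpha+\beta<0$. This sum equals $\frac12(\alpha^2+\beta^2)$ if $\alpha,\beta\le0$, and it equals $\frac12(\alpha+\beta)^2$ otherwise. Therefore

$$
\frac1h\sum_{y\sim z}r_{zy}(Z_z-Z_y)+\tfrac14(Z_z^+)^2\le C .
$$

Let $\zeta:=(r_0-|\cdot-x|)^+$, and suppose that $\zeta Z$ has a positive maximum at $z$. If $\zeta_z<2h$, then $\zeta_zZ_z\le4P$. Otherwise $Z_y-Z_z\le2hZ_z/\zeta_z$ for $y\sim z$. The rates are bounded because $\varepsilon>0$, so $Z_z^2\le C+CZ_z/\zeta_z$. In both cases $\zeta Z\le C$.

Thus $u_n$ is uniformly semiconcave along grid lines near $x$. It follows that $\alpha_i+\beta_i\ge0$ and, for small $t>0$,

$$
-\alpha_i\ge\frac{u(x+te_i)-u(x)}t-Ct,\qquad\beta_i\le\frac{u(x)-u(x-te_i)}t+Ct .
$$

Let $t\downarrow0$. ∎

For $x\notin S$ put

$$
\mathcal B(x):=\{p\in\mathbb R^2:\ |p|\le\omega(x),\ \ \partial_i^+u(x)\le p_i\le\partial_i^-u(x)\text{ for }i=1,2\}.
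$$

**Lemma 4.4.** *(i) Let $\varepsilon=0$, let $v$ be a smooth subsolution and let $0<\theta<1$. Then $T=\frac12(t+\theta v(x))$ is strict at every $x\notin S$.*

*(ii) For all $K_0,\eta>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $x\notin S$ and $T=t-\varepsilon R(x,t)$. Suppose that, at $(x,u(x))$, we have $|R_t|\le K_0$, $|\nabla_xR|\le K_0\,\omega(x)$ and*

$$
R_t|p|^2+p\cdot\nabla_xR\ge\tfrac12\|p\|_3^3+\eta|p|^2-K_0(\omega^2-|p|^2)\qquad\text{for all }p\in\mathcal B(x). \tag{4.4}
$$

*Then $T$ is strict at $x$.*

**Proof.** (i) The functions $z\mapsto(u_n(x_n+hz)-u_n(x_n))/h$ on $\mathbb Z^2$ are uniformly Lipschitz, and their discrete Laplacians are $O(\varepsilon_n)$. Any limit is harmonic with bounded increments, so it is affine by Liouville's theorem. Thus $\alpha_i=-\beta_i$. Put $p:=(\beta_1,\beta_2)$ and $\xi:=\frac12(p+\theta\nabla v(x))$. Expanding the exponential and using the Hamilton–Jacobi equation, we find

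$$
\begin{aligned}
Q_n(x_n)&=\kappa\sum_yd_y+\sum_yp_{x_ny}^+d_y+\tfrac12\sum_yd_y^2+o(1)\\
&=-\tfrac12\big(H[u_n]_{x_n}-\tfrac12|p|^2\big)-p\cdot\xi+|\xi|^2+o(1)\\
&=-\tfrac12H[u_n]_{x_n}+\tfrac14\theta^2|\nabla v(x)|^2+o(1).
\end{aligned}
$$

Since $H[u_n]\ge f(\cdot,0)+\lambda_n$, the upper limit is at most $-\frac12(1-\theta^2)W(x)<0$.

(ii) Put $p_i:=\beta_i$ if $\beta_i\ge\alpha_i$, and $p_i:=-\alpha_i$ otherwise. Put also $\sigma:=\varepsilon^{-1}\sum_i(\alpha_i+\beta_i)$. By Lemma 4.3, $\sigma\ge0$ and

$$
\sigma+\tfrac12\sum_i\big((\alpha_i^+)^2+(\beta_i^+)^2\big)=W(x).
$$

Since $|p_i|=\max\{\alpha_i,\beta_i\}$ and $\min\{\alpha_i,\beta_i\}\le\varepsilon\sigma$, we get $p\in\mathcal B(x)$ and, for small $\varepsilon$, $\omega^2-|p|^2\le3\sigma$. With $\theta:=1-\varepsilon R_t$ and $g:=-\varepsilon\nabla_xR$,

$$
\lim Q_n(x_n)=\varepsilon^{-2}\sum_i\big(\phi(\alpha_i,g_i)+\phi(\beta_i,-g_i)\big),\qquad\phi(\alpha,g):=(1+\varepsilon\alpha^+)\big(e^{\varepsilon(g-\theta\alpha)}-1\big).
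$$

On the relevant range, $\partial_\alpha\phi=-\varepsilon+O(\varepsilon^2)\le-\varepsilon/2$. For each $i$, replace the smaller of $\alpha_i,\beta_i$ by minus the larger one. This lowers it by $\alpha_i+\beta_i$, so

$$
\lim Q_n(x_n)\le\mathcal H_\varepsilon(p,\theta p+g)-\tfrac12\sigma .
$$

By (4.1) and (4.4), the right-hand side is at most

$$
-\varepsilon\eta\,\omega^2+3\varepsilon(\eta+K_0)\sigma-\tfrac12\sigma+C(K_0)\varepsilon^2\omega^2 ,
$$

which is negative for small $\varepsilon$. ∎

### 4.3 The selection error

Given a nonempty proper subset $I\subset\{1,\dots,N\}$, set

$$
u_I:=\min_{l\in I}(c_l+\rho_l),\qquad u_{I^c}:=\min_{l\notin I}(c_l+\rho_l),\qquad 2M:=\min(u_I+u_{I^c})=\min_{j\in I,\,k\notin I}(c_j+c_k+D_{jk}).
$$

Let $(j,k)$ attain this minimum. Since $|c_j-c_k|\le D_{jk}$, a minimizing curve from $S_j$ to $S_k$ contains a point $z$ with $c_j+\rho_j(z)=c_k+\rho_k(z)=M$. Then $u(z)=M$, and the two parts of the curve are ascents to $z$.

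**Theorem 4.1.** *There is a constant $C$, depending only on $f$, such that $\|u-u^0\|_\infty\le C\varepsilon$ for all $\varepsilon\ge0$ and $u\in\mathcal U_\varepsilon$. In particular, the upwind solutions converge uniformly to $u^0$ when $\nu\to0$ and $h/\nu\to0$.*

**Proof.** The functions $u$ are uniformly bounded, so we may assume that $\varepsilon$ is small. Let $a<a+\Delta$ be two consecutive values among the $c_l$. It suffices to show that $\Delta\le C\varepsilon$.

Take $I:=\{l:c_l\le a\}$ and $M,j,k,z$ as above. Then $M\ge c_k\ge a+\Delta$. By (4.3), applied to the ascent from $S_k$,

$$
\Phi(z)\le M-a-\Delta .
$$

Let $O:=\{u_I<M\}$. On $\overline O$ we have $u_{I^c}\ge M$, so $u=u_I$ there and $u=M$ on $\partial O$. Moreover, $u\le a$ on $O\cap S$, and the ascent from $S_j$ lies in $O$ except for $z$.

Suppose that $\varepsilon>0$. Then $R=Kt$, with $K:=1+\frac12\max\omega$, satisfies (4.4) with $\eta=1$. Lemma 4.2 gives $\Phi(z)\ge(1-K\varepsilon)(M-a)$. Hence $\Delta\le K\varepsilon(M-a)\le C\varepsilon$.

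Suppose that $\varepsilon=0$. Use Lemma 4.4(i) with $\|v-u\|_\infty\le\delta$, and apply Lemma 4.2 between the levels $\frac{1+\theta}2a+\delta$ and $\frac{1+\theta}2M-\delta$. We obtain $\Phi(z)\ge\frac{1+\theta}2(M-a)-2\delta$. Letting $\delta\downarrow0$ and $\theta\uparrow1$ gives $\Delta\le0$, a contradiction. So all the $c_l$ are equal. ∎

We now compute the leading term of the error. Let $D:=\min\{D_{ll'}:l\in I,\ l'\notin I\}$. We say that $I$ has a *unique bridge* if this minimum is attained by a single pair $(j,k)$, and if $\{\rho_j+\rho_k=D\}\setminus S$ consists of a single minimizing curve $\gamma$ from $S_j$ to $S_k$. Let $\tau$ be the Euclidean unit tangent of $\gamma$. Let $\gamma_j$ and $\gamma_k$ be its two halves of $\rho$-length $D/2$, adjacent to $S_j$ and $S_k$ respectively. Define

$$
\Lambda:=\int_{\gamma_j}W\,\big(|\tau_1|^3+|\tau_2|^3\big)\,ds-\int_{\gamma_k}W\,\big(|\tau_1|^3+|\tau_2|^3\big)\,ds .
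$$

**Theorem 4.2.** *If $I$ has a unique bridge, then, uniformly over $u\in\mathcal U_\varepsilon$,*

$$
u|_{S_k}-u|_{S_j}=\Lambda\,\varepsilon+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .
$$

*If $\Lambda\ne0$, the scheme therefore fails to converge to $u^0$ for every sufficiently small $\varepsilon>0$, and the order in Theorem 4.1 is optimal.*

**Proof.** Subtract a constant so that $c_j=0$. By Theorem 4.1, $|c_l|\le C\varepsilon$ for all $l$. For small $\varepsilon$, the pair $(j,k)$ realizes $2M=D+c_k$.

The function $E:=u_I+u_{I^c}-2M$ is nonnegative and vanishes on $\gamma$. As $\varepsilon\downarrow0$ it converges uniformly to a function whose zero set is $S_j\cup\gamma\cup S_k$. No other island belongs to this zero set, since it would provide a pair at distance less than $D$. For $l\in I\setminus\{j\}$ we have $\rho_l+\rho_k\ge D_{lk}>D$. Hence $u_I=\rho_j$ in a fixed neighbourhood of the zero set, for small $\varepsilon$.

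Parametrize $\gamma$ by $t=\rho_j\in(0,D)$, so that $z=\gamma(M)$. The sum of the semiconcave functions $\rho_j$ and $\rho_k$ is minimal on $\gamma$, so both are differentiable there. Put $p(t):=\nabla\rho_j(\gamma(t))=\omega\tau$, so that $\dot\gamma=p/|p|^2$. By semiconcavity, the superdifferential of $\rho_j$ at $x$ shrinks to $\{p(t)\}$ as $x\to\gamma(t)$. Set

$$
\mu(t):=\frac{\|p(t)\|_3^3}{2|p(t)|^2}=\tfrac12\,\omega\,\|\tau\|_3^3 ,
$$

and extend $\mu$ by zero to a continuous function on $\mathbb R$. We claim that

$$
\Phi(z)=M-\varepsilon\int_0^{D/2}\mu\,dt+o(\varepsilon). \tag{4.5}
$$

Exchanging the roles of $I$ and $I^c$ then gives $\Phi(z)=M-c_k-\varepsilon\int_{D/2}^D\mu\,dt+o(\varepsilon)$. Since $\mu\,dt=W\|\tau\|_3^3\,ds$, the theorem follows by subtraction.

*Upper bound in (4.5).* Apply (4.1) with $p=\nabla u$ and $\xi=\nabla\Phi$, both of norm at most $\omega$. Replacing $\xi_i^2$ by $p_i^2$ costs at most $C\varepsilon\omega^2|\xi-p|\le|\xi-p|^2+C\varepsilon^2\omega^4$. Thus Lemma 4.1 gives

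$$
\nabla u\cdot\nabla\Phi\le|\nabla u|^2-\tfrac\varepsilon2\|\nabla u\|_3^3+C\varepsilon^2\omega^4\quad\text{a.e.}
$$

For $t<M$ we have $u=\rho_j$ near $\gamma(t)$, so $\nabla u(x)\to p(t)$ as $x\to\gamma(t)$ through points of differentiability. Integrating along generic translates of $\gamma$ and passing to the limit, we get

$$
\frac d{dt}\Phi(\gamma(t))\le1-\varepsilon\mu(t)+C\varepsilon^2\quad\text{for a.e. }t\in(0,M).
$$

Since $\Phi=0$ on $S_j$ and $M=D/2+O(\varepsilon)$, the upper bound follows.

*Lower bound in (4.5).* Fix $\eta\in(0,1)$ and let $O:=\{u_I<u_{I^c}\}$. There is $\delta_0>0$ such that, for small $\varepsilon$,

$$
\tfrac12\|p\|_3^3\le\big(\mu(u(x))+\eta\big)|p|^2\qquad\text{if }x\in O\setminus S,\quad E(x)\le\delta_0,\quad p\in\mathcal B(x). \tag{4.6}
$$

Otherwise there would be counterexamples with $\varepsilon\to0$ and $E(x)\to0$, and with $x$ converging to a point of $S_j\cup\gamma((0,D/2])$. If the limit lies in $S_j$, then $|p|\le\omega(x)\to0$. If it is $\gamma(t)$, then $u=\rho_j$ near $x$, and $p\to p(t)\neq0$. In both cases (4.6) eventually holds, a contradiction.

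Choose a smooth function $\Theta$ with $\Theta(0)=0$ and $\mu+2\eta\le\Theta'\le\mu+3\eta$. Choose a smooth subsolution $v$ with $0\le v-u_{I^c}\le\varepsilon$. For a large constant $K$, independent of $\varepsilon$, define

$$
R(x,t):=\Theta(t)+K(1+t)\big(t+v(x)-2M\big),\qquad T:=t-\varepsilon R .
$$

In $\overline O$ we have $E\le u+v-2M\le E+\varepsilon$ and $1+u\ge\frac12$. Since $|\nabla v|\le\omega$, every $p\in\mathcal B(x)$ satisfies

$$
R_t|p|^2+p\cdot\nabla_xR\ge\big(\Theta'(u)+KE\big)|p|^2-K(1+u)(\omega^2-|p|^2).
$$

Take $K$ with $K\delta_0\ge\frac12\max\omega$. Then (4.4) holds in $O\setminus S$, with $K_0$ independent of $\varepsilon$: use (4.6) where $E\le\delta_0$, and $\|p\|_3^3\le\omega|p|^2$ elsewhere. Hence $T$ is strict in $O\setminus S$ for small $\varepsilon$.

Next, $O\cap S$ consists of islands indexed by $I$. On $S_j$ we have $u=0$ and $R\ge0$, so $\Psi\le0$. On the other islands indexed by $I$ we have $|u|\le C\varepsilon$, while $E$ is bounded below by a positive constant. Increasing $K$, we get $\Psi\le0$ there too. On $\partial O$ we have $u=M+E/2$, so for small $\varepsilon$

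$$
\Psi\ge M+\tfrac12E-\varepsilon\Theta(M)-CK\varepsilon(E+\varepsilon)\ge M-\varepsilon\Theta(M)-CK\varepsilon^2=:b .
$$

Apply Lemma 4.2, with $a=0$, to the ascent from $S_j$ to $z\in\partial O$. It gives

$$
\Phi(z)\ge b\ge M-\varepsilon\int_0^{D/2}\mu\,dt-3D\eta\,\varepsilon-CK\varepsilon^2 .
$$

Since $\eta$ is arbitrary, (4.5) follows. ∎

**Remark 4.1.** If every $I$ has a unique bridge, then the bridges connect all the islands, and Theorem 4.2 determines $u$ up to $o(\varepsilon)$. The factor $|\tau_1|^3+|\tau_2|^3$ equals $1$ along the axes and $1/\sqrt2$ along the diagonals. The leading error therefore depends on how the grid is oriented.

## 5 The fitted scheme

The errors above arise because $\log\big(G_{\rm up}'(p)/G_{\rm up}'(-p)\big)$ is not linear in $p$. In contrast,

$$
G_{\rm fit}'(p)=e^{p/\kappa}\,G_{\rm fit}'(-p). \tag{5.1}
$$

From now on we assume only (H1)–(H2), so $f$ may be unbounded.

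**Theorem 5.1.** *The solution $(u^{h,\nu},m^{h,\nu},\lambda^{h,\nu})$ of the fitted scheme satisfies*

$$
m^{h,\nu}=\frac{e^{-u^{h,\nu}/\nu}}{\langle e^{-u^{h,\nu}/\nu},1\rangle}, \tag{5.2}
$$

*and*

$$
\lim_{h\to0}\ \sup_{0<\nu\le1}\Big(\|u^{h,\nu}-u^\nu\|_\infty+\|m^{h,\nu}-m^\nu\|_{L^1}+|\lambda^{h,\nu}-\lambda^\nu|\Big)=0 .
$$

*Moreover, both $u^{h,\nu}$ and $u^\nu$ converge uniformly to $u^0$ as $h,\nu\to0$, with no condition on $h/\nu$.*

**Proof.** By (5.1), the right-hand side of (5.2) satisfies detailed balance, so it is the unique invariant density. By Lemma 2.1, $m^{h,\nu}<M_0$. By Proposition 2.1, the functions $u^{h,\nu}$ are uniformly Lipschitz.

Let $h_n\to0$ and $\nu_n\to\nu\in[0,1]$. We show that the discrete solutions converge to $X^\nu:=(u^\nu,m^\nu,\lambda^\nu)$, where $X^0:=(u^0,\bar m,\bar\lambda)$.

If $\nu=0$, apply Proposition 2.2. The function $u_n+\nu_n\log m_n$ is constant in space, and $\nu_n\log m_n\to0$ in measure on $S$. So all the $c_k$ are equal, and $u=u^0$.

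If $\nu>0$, pass to a subsequence along which $u_n\to u$ uniformly and $\lambda_n\to\lambda$. By (5.2), $m_n\to m:=e^{-u/\nu}/\int e^{-u/\nu}$ uniformly. By monotonicity of the scheme and (2.3), $u$ is a viscosity solution of the first equation in (1.1). Hence $\phi:=e^{-u/2\nu}$ solves $2\nu^2\Delta\phi=(f(x,m)+\lambda)\phi$, an equation with Hölder coefficients, and so $u\in C^2$. Since $\nu\nabla m+m\nabla u=0$, the triple solves (1.1). By uniqueness of classical solutions [17], it is $X^\nu$.

A diagonal argument now shows that $\nu\mapsto X^\nu$ is continuous on $[0,1]$ in $L^\infty\times L^1\times\mathbb R$. Together with the convergence along all sequences, this gives the uniform statement. ∎

No other admissible function can play this role.

**Theorem 5.2.** *Fix $\kappa>0$ and an admissible function $G$, and consider (2.2) with $\nu=\kappa h$. If its value functions converge to $u^0$ as $h\to0$ for every layered coupling satisfying (H1)–(H2), then $G=G_{\rm fit}$.*

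**Proof.** Apply Lemma 3.1 with $\sigma_n=1$ and $\ell(p)=\log(G'(p)/G'(-p))$. For every layered coupling and every gap, we obtain $\int_a^{\xi_0}\ell(\omega)=\int_{\xi_0}^b\ell(\omega)$.

Fix $\alpha,\beta>0$ and a small $t>0$. By Remark 2.1 there are layered couplings with a fixed gap of length $(\alpha+\beta)t$, on which $\omega$ converges boundedly and a.e. to a step function. We take this function equal to $\alpha$ on an interval of length $\beta t$, and to $\beta$ on the remaining interval of length $\alpha t$. Then $\xi_0$ converges to the jump point, and we get $\beta\,\ell(\alpha)=\alpha\,\ell(\beta)$.

Hence $\ell(p)=cp$ for some $c>0$. Together with $G'(p)-G'(-p)=p$, this gives $G'(p)=p/(1-e^{-cp})$. Finally, $G'(0)=\kappa$ gives $c=1/\kappa$. ∎

**Remark 5.1.** The fitted scheme keeps the variational structure exploited in [7]. Let $F(x,m):=\int_0^mf(x,s)\,ds$. The density $m$ and the fluxes $j_{xy}=m_xG'(p_{xy})$ minimize

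$$
\sum_x\Big(\sum_{y\sim x}m'_x\,G^*(j'_{xy}/m'_x)+F(x,m'_x)\Big)\quad\text{subject to}\quad\sum_{y\sim x}(j'_{xy}-j'_{yx})=0,\quad\langle m',1\rangle=1,
$$

where the perspective function is extended by lower semicontinuity to $m'_x=0$. Indeed, the constraint gives $\sum j'_{xy}p_{xy}=0$. By Fenchel's inequality, the cost is then at least $\sum_x\big(F(x,m'_x)-m'_x(f(x,m_x)+\lambda)\big)$. This expression is minimal for $m'=m$, and equality holds at $(m,j)$. The cost is convex and separable over the nodes, and the constraints are linear. Thus the splitting methods of [7] apply, with a different nodal proximity operator.

## 6 Examples

**Example 1: a linear coupling.** Let

$$
f(x,m)=\tfrac2\pi m-(2+\cos2\pi x_1)\cos4\pi x_1 .
$$

By Remark 2.1, $\bar\lambda=0$. There are two islands, centred at $x_1=0$ and $x_1=1/2$. On the gap $(1/8,3/8)$,

$$
\omega\big(\tfrac14\mp t\big)^2=2\,(2\pm\sin2\pi t)\cos4\pi t ,
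$$

so $\xi_0<1/4=\xi_\infty$. The function $u^0$ takes the same value on both islands. For $\nu\ll h$, Theorem 3.1 and the inequality $\sqrt{2+s}-\sqrt{2-s}\ge s/\sqrt2$ give instead

$$
u_\infty\big(\tfrac12\big)-u_\infty(0)\ \ge\ \int_0^{1/8}\sqrt{\cos4\pi t}\,\sin2\pi t\,dt=\frac{\sqrt2-\log(1+\sqrt2)}{4\sqrt2\,\pi}>0.029 .
$$

By Corollary 3.1, the upwind limit also differs from $u^0$ for every $\varepsilon\in(0,\infty)$ outside a discrete set.

**Example 2: two islands in the plane.** In Remark 2.1 take $V(x)=V_1(x_1)+K\sin^2\pi x_2$, with a bounded coupling and with $K>0$ such that $0$ is a regular value of $V$. Assume that $\{V_1\le0\}$ consists of two intervals. Assume also that $\int\sqrt{2V_1}$ is strictly smaller on one of the two gaps, say $(a,b)$, than on the other. Then the segment $(a,b)\times\{0\}$ is a unique bridge. If $\xi_0$ denotes its $\rho$-midpoint, then

$$
\Lambda=\int_a^{\xi_0}V_1-\int_{\xi_0}^bV_1 .
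$$

This number is positive if, for instance, $V_1$ is larger on the first half than on the second at equal $\rho$-distances from the islands.

**Concluding remarks.** Stability of the upwind scheme and of its solvers for small viscosity does not imply that the computed value function is close to the viscous one. When the density has disconnected support, one needs in general $h\ll\nu$, and exponential fitting removes this restriction. Our results concern the quadratic Hamiltonian without density constraints. For non-layered couplings, the analysis of the upwind scheme assumes that $f$ is bounded, and it identifies the limit only to first order in $h/\nu$. The exact limit in that case remains open, as does a rate of convergence in Theorem 5.1.

## Appendix

### Proof of Proposition 2.1

Constants depend only on $A$. By (2.6), $P\le6\kappa+\sqrt{2A}$, which suffices if $\kappa\le1$. Assume that $\kappa>1$. Then $P\le C\kappa$, and $|\Gamma(p)|\le C\kappa|p|$ for $|p|\le P$. Regard $u$ as a periodic function on $h\mathbb Z^2$, and put $R:=h\lceil\kappa\rceil\in[\nu,2\nu]$.

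*Step 1: an energy estimate at scale $R$.* Fix a node $x_0$. Let $\zeta$ be a $1/R$-Lipschitz cutoff, equal to $1$ on $B(x_0,3R)$ and vanishing outside $B(x_0,4R)$. Use (2.4) on $h\mathbb Z^2$ with $\varphi=\zeta^2$. Since $h\kappa\le R$, the second term on each edge is bounded by $C(\zeta_x+\zeta_y)|p_{xy}|$. Young's inequality gives $\sum p_{xy}^2\le C(R/h)^2$, where the sum runs over the edges in $B(x_0,3R)$. By the Cauchy–Schwarz inequality, $\sum|p_{xy}|\le C(R/h)^2$ over the same edges.

*Step 2: increments at scale $R$.* Let $e\in\{\pm e_1,\pm e_2\}$ and $L:=\lfloor R/8h\rfloor$. As $x$ ranges over $x_0+h\{0,\dots,L\}^2$, each edge lies in at most $L+1$ of the segments $[x,x+Re]$. By Step 1, the average of $|u(x)-u(x+Re)|$ over these $x$ is at most $Ch(R/h)^2/(L+1)\le CR$. Replacing $x$ by $x_0$ changes this increment by at most $4LhP\le RP/2$. Hence

$$
\Omega:=\max_{x,e}\frac{|u(x)-u(x+Re)|}R\le\frac P2+C .
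$$

*Step 3: smaller scales.* We double the variables, in the spirit of [15]. Let $\phi(r):=\Omega r+(A+1)\,r(R-r)/\nu$ and fix $e$. Suppose that $u(x)-u(x+re)-\phi(r)$ has a positive maximum over nodes $x$ and $r\in\{0,h,\dots,R\}$. Then $0<r<R$ at the maximum. Put $y:=x+re$ and

$$
P_-:=\frac{\phi(r)-\phi(r-h)}h,\qquad P_+:=\frac{\phi(r+h)-\phi(r)}h .
$$

Moving $x$ and $y$ together gives $p_{x,x+he'}\ge p_{y,y+he'}$ for the two directions $e'$ orthogonal to $e$. Moving them separately along $e$ gives

$$
p_{x,x+he}\ge P_-,\qquad p_{x,x-he}\ge-P_+,\qquad p_{y,y-he}\le-P_-,\qquad p_{y,y+he}\le P_+ .
$$

Since $G$ is increasing and $\Gamma'\ge\kappa$,

$$
2A\ge H[u]_x-H[u]_y\ge\Gamma(P_-)-\Gamma(P_+)\ge\kappa(P_--P_+)=2(A+1),
$$

a contradiction. Therefore $P\le\phi(h)/h\le\Omega+2(A+1)\le P/2+C$, and so $P\le2C$. ∎
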